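# The Semantics of Bayesian Logic Programs by Direct Sampling

Claude

*Autonomous unpublished manuscript*

Kersting and De Raedt proved that a well-defined Bayesian logic program determines exactly one probability measure over its least Herbrand model, which may be infinite. They assemble a projective family of finite Bayesian networks and apply Kolmogorov's extension theorem. We give a short proof that needs neither step. Each ground atom receives its own uniform random number, and one equation computes its state from that number and the states of its parents. This equation yields the measure, its conditional distributions and its conditional independencies together. Uniqueness follows by removing one atom at a time. The proof covers discrete, continuous and mixed variables alike, and the only measure it takes as given is Lebesgue measure on the unit interval.

## 1. Introduction

A Bayesian network [Pea88] describes a joint distribution by a directed acyclic graph and one conditional distribution per node. Bayesian logic programs, introduced by Kersting and De Raedt [KD01], generate such networks from definite clauses. The nodes are the ground atoms that the clauses entail.

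With functor symbols, however, a finite program can entail infinitely many atoms, and one can no longer just multiply the conditional densities. The central result of [KD01], Theorem 4.9, says that a well-defined program still has exactly one joint distribution. The proofs of this result and its relatives that we know first construct distributions on parts of the network and then extend them to the whole.

Here we construct the random variables themselves, directly on the dependency graph. The tool is the classical method of sampling by inverting a distribution function. What makes the proof short is that *the random number of an atom is used only by that atom and its descendants*. The required independencies therefore hold by construction. There are no marginals to reconcile, no topological numbering to choose and no extension theorem for processes to invoke.

Section 2 fixes the setting, and Section 3 proves the theorem. Section 4 examines programs that are not well-defined. Section 5 credits the ingredients and compares the proof with earlier ones, and Section 6 concludes. The appendix states the three textbook facts we use and constructs the random numbers. No result of [KD01] is assumed.

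## 2. Preliminaries

We begin with an example and then recall the definitions needed from [KD01].

### 2.1. A motivating example: an infinite pedigree

Consider this variant of the genetics example of [KD01]:

```
height(ann).
height(son(X))      | height(X).
height(daughter(X)) | height(X).
```

Ann's height is Gaussian with mean 175 and variance 60. A child of a person of height $u$ has a Gaussian height with mean $u$ and variance 60. The network is an infinite binary tree. We want a distribution over all its nodes in which, for instance, the height of Ann's son is independent of the whole infinite branch of her daughter, given Ann's height.

### 2.2. Bayesian logic programs

A *Bayesian logic program* $B$ has finitely many definite clauses, a conditional distribution for each clause and a combining rule for each predicate. Its least Herbrand model $V=\mathrm{LH}(B)$ is the countable set of ground atoms entailed by the clauses.

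The *dependency graph* has node set $V$. It has an edge $C\to A$ if some ground instance of a clause, all of whose atoms lie in $V$, has head $A$ and contains $C$ in its body. We say that $C$ *influences* $A$ if a nonempty directed path leads from $C$ to $A$. We write

- $\mathbf{Pa}(A)$ for the parents of $A$,
- $\mathbf{An}(A)$ for the atoms that influence $A$, and
- $\mathbf{Nd}(A)$ for the *non-descendants* of $A$, i.e. the atoms other than $A$ that $A$ does not influence.

A set of atoms is *closed* if it contains the parents of each of its members.

**Definition 2.1** *(well-defined program, [KD01, Definition 4.8]). The program $B$ is well-defined if $V$ is nonempty, the dependency graph is acyclic, and every set $\mathbf{An}(A)$ is finite.*

For such a program $\mathbf{Pa}(A)\subseteq\mathbf{Nd}(A)$, and

$$C\in\mathbf{An}(A)\quad\Longrightarrow\quad|\mathbf{An}(C)|<|\mathbf{An}(A)|. \qquad (2.1)$$

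As in [KD01], states are real numbers, with discrete variables as a special case.[^1] Joint states lie in $\mathbb R^V$, which carries the product $\sigma$-algebra. We write $x_S$ for the restriction of a joint state to $S\subseteq V$, and $P_S$ for the corresponding marginal of a measure $P$.

The combining rules give each atom $A$ one conditional distribution $K_A(\,\cdot\mid u)$. It is a probability measure on $\mathbb R$ that depends measurably on the joint state $u$ of the parents. When it is given by a density, $K_A(dy\mid u)=cpd(A)(y\mid u)\,dy$, but we do not require a density. Its distribution function is

$$F_A(t\mid u)=K_A\big((-\infty,t]\mid u\big).$$

This is measurable in $u$. In $t$ it is nondecreasing and right-continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

[^1]: Code a discrete domain by integers. For parent states outside the domains, let $K_A$ be a fixed distribution on the domain of $A$. Equation (3.1) below then keeps every variable in its domain almost surely, so this choice has no effect.

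## 3. Declarative Semantics

A program makes two demands on a joint distribution. Given its parents, each atom $A$ must have the distribution $K_A$, and it must be independent of its non-descendants [KD01, Assumption 4.6]. Since half-lines determine a distribution, the two demands together amount to one equation.

**Definition 3.1** *(specified measure). The program $B$ specifies a probability measure $P$ on $\mathbb R^V$ if $P$ is the joint distribution of real random variables $(X_A)_{A\in V}$ such that, for all $A\in V$ and $t\in\mathbb R$,*

$$\Pr\big(X_A\le t\mid X_{\mathbf{Nd}(A)}\big)=F_A\big(t\mid X_{\mathbf{Pa}(A)}\big)\quad\text{almost surely.}\qquad(3.1)$$

**Theorem 3.2** *(declarative semantics, [KD01, Theorem 4.9]). If $B$ is well-defined, then exactly one probability measure on $\mathbb R^{\mathrm{LH}(B)}$ is specified by $B$.*

*Proof.* The labels (F1)–(F3) refer to the facts in Appendix A.

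*Existence.* Take independent uniform random variables $U_A\in(0,1)$, one for each $A\in V$ (Lemma A.1). By (2.1) we may define, recursively on $|\mathbf{An}(A)|$,

$$X_A=\min\big\{t\in\mathbb R:\ U_A\le F_A(t\mid X_{\mathbf{Pa}(A)})\big\}.\qquad(3.2)$$

Since $F_A$ is a distribution function and $0<U_A<1$, the set on the right is a half-line $[a,\infty)$ with $a$ real. So the minimum exists, and for every $t$,

$$X_A\le t\quad\Longleftrightarrow\quad U_A\le F_A\big(t\mid X_{\mathbf{Pa}(A)}\big).\qquad(3.3)$$

By induction on $|\mathbf{An}(A)|$, (3.3) shows that $X_A$ is measurable with respect to the $U_C$ with $C\in\mathbf{An}(A)\cup\{A\}$. Hence $X_{\mathbf{Nd}(A)}$ is measurable with respect to the $U_C$ with $C\ne A$, and by (F2) it is independent of $U_A$.

Given $X_{\mathbf{Nd}(A)}$, the right side of (3.3) thus compares a uniform variable with a known number in $[0,1]$. By (F3), its conditional probability is that number. This is (3.1).

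*Uniqueness.* Let $P$ be specified by $B$. We show by induction on $|S|$ that $B$ determines $P_S$ for every finite closed set $S$. This is trivial for $S=\emptyset$.

Otherwise, by acyclicity, some $A\in S$ influences no member of $S$. Then $S'=S\setminus\{A\}$ is closed and $\mathbf{Pa}(A)\subseteq S'\subseteq\mathbf{Nd}(A)$. For measurable $H\subseteq\mathbb R^{S'}$, integrating (3.1) over the event $\{X_{S'}\in H\}$ gives

$$P_S\big(H\times(-\infty,t]\big)=\int_H F_A\big(t\mid x_{\mathbf{Pa}(A)}\big)\,P_{S'}(dx).\qquad(3.4)$$

By (F1) these values determine $P_S$, which completes the induction.

Because the sets $\mathbf{An}(A)$ are finite, every finite set of atoms lies in a finite closed set. So $B$ determines $P$ on all events involving finitely many atoms, and by (F1) on all events. $\square$

**Example 3.3.** Let $\Phi$ be the standard Gaussian distribution function. For an atom $A$ with parent $C$ in the pedigree of Section 2.1, equation (3.2) reads

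$$X_A=X_C+\sqrt{60}\;\Phi^{-1}(U_A).$$

The random number of Ann's son occurs nowhere in her daughter's branch, which gives the independence we asked for. For a boolean atom that is true with probability $p(u)$ in parent state $u$, the same equation makes the atom true exactly when $U_A>1-p(X_{\mathbf{Pa}(A)})$. $\square$

The proof in [KD01] identifies the measure by its marginals on finite subnetworks. That description follows at once.

**Corollary 3.4** *(product formula). Let $P$ be the measure of Theorem 3.2. If $A_1,\dots,A_n$ lists a finite closed set $S$ with parents before children, then*

$$P_S(dx)=\prod_{i=1}^n K_{A_i}\big(dx_{A_i}\mid x_{\mathbf{Pa}(A_i)}\big).\qquad(3.5)$$

*No other probability measure on $\mathbb R^V$ has all these marginals.*

*Proof.* Each initial segment of the list is closed, and its last atom influences none of its members. So (3.4) applies to each segment in turn, and by (F1) each application supplies one factor. The second claim is the last step of the preceding proof. $\square$

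When the $K_A$ have densities, (3.5) says that the density of $P_S$ is their product. Thus $P$ is the measure constructed by Kersting and De Raedt. Their family of finite distributions is projective because its members are marginals of $P$.

Formula (3.5) also shows that the joint distribution of finitely many query and evidence atoms depends only on these atoms and their ancestors. This is their theorem on support networks [KD01, Theorem 5.3].

## 4. Beyond Well-Defined Programs

This section is not needed for Theorem 3.2. In [KD01, Section 7.2] it is stated without proof that the semantics extends to finite depth and infinite branching, once combining rules accept infinite inputs. Our argument covers that case too. The following is the countable, real-valued case of a theorem of Wu et al. [WSH+18, Theorem 3.6].

**Proposition 4.1** *(infinitely many parents). Allow the sets $\mathbf{Pa}(A)$ to be infinite, with $K_A$ measurable for the product $\sigma$-algebra on $\mathbb R^{\mathbf{Pa}(A)}$. Suppose that the dependency graph has no infinite chain $A_0\leftarrow A_1\leftarrow\cdots$, and in particular no cycle. Then $B$ specifies exactly one probability measure.*

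*Proof.* The parent relation is well-founded, so recursion and induction along it are valid. With these in place of recursion and induction on $|\mathbf{An}(A)|$, the existence proof is unchanged.

Suppose that $B$ specifies both $P$ and $Q$. Consider the closed sets $S$, finite or not, with $P_S=Q_S$. The empty set is one, and by (F1) so is the union of any chain of them. Zorn's lemma gives a maximal one, $S'$.

If $S'\neq V$, well-foundedness gives an atom $A\notin S'$ with $\mathbf{Pa}(A)\subseteq S'$. Since $S'$ is closed, $S'\subseteq\mathbf{Nd}(A)$. Then (3.4) holds for both measures, so they agree on the closed set $S'\cup\{A\}$. This contradicts maximality. $\square$

An infinite chain of parents can destroy either half of the conclusion.

**Example 4.2.** Consider the program

```
n(0).
n(s(X)) | n(X).
r(X)    | n(X).
r(X)    | r(s(X)).
```

Let the atoms over `n` be certainly true. Let `r` range over the natural numbers, with a combining rule that ignores the third clause, and write $R_k$ for the state of $r(s^k(0))$.

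If the last clause prescribes $R_k=R_{k+1}$, then every constant assignment to the $R_k$ satisfies (3.1), so uniqueness fails. If it prescribes $R_k=R_{k+1}+1$, then almost surely $R_0\ge k$ for all $k$, so existence fails. $\square$

## 5. Related Work

The ingredients of Section 3 are classical. Our contribution is to combine them into a proof of the theorem that omits the intermediate steps of the approaches below.

### 5.1. Projective families

Kersting and De Raedt [KD01] rank and order the atoms and attach a finite network to every finite set of them. They then marginalize, verify projectivity and apply Kolmogorov's theorem. That theorem carries the passage to infinitely many variables. Even its short proof by Chin [Chi19] uses a Borel isomorphism with Cantor space, compactness and Carathéodory's extension theorem.

In Section 3 all of this is replaced by equation (3.2) and Lemma A.1. The lemma needs Lebesgue measure, but so does the notion of a density with which the programs are defined.

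Wu et al. [WSH+18] also use projective families, which they build recursively through several intermediate results. Their theorem is stated for arbitrary measurable domains and graphs of any cardinality. We do not claim that generality.

### 5.2. Sequential constructions

The shortest alternative we know numbers the atoms $A_1,A_2,\dots$ with parents first and applies an extension theorem for sequences, such as that of Ionescu Tulcea [Kal02, Theorem 6.17]. Milch et al. [MMS+05, Mil06] work with numberings for infinite networks of discrete variables. Grohe et al. [GKKL20] construct a Markov process for generative Datalog and then prove that the order of execution is irrelevant. Applied to Theorem 3.2, this route has three costs.

First, it needs a numbering in which each atom follows its parents and has only finitely many predecessors. The recursion (3.2) uses the graph as it stands.

Second, the cited theorem contains the difficulty. For real variables, Ionescu Tulcea's theorem is the assertion to be proved, for the network in which all earlier nodes are parents.

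Third, it gives (3.1) only with $\mathbf{Nd}(A_n)$ replaced by $\{A_1,\dots,A_{n-1}\}$. In Section 2.1, every numbering places infinitely many non-descendants of Ann's son after him. Reaching them takes a further argument, such as the equivalence of Markov properties for finite networks [LDLL90] followed by a passage to infinite sets. Equation (3.3) handles all non-descendants at once.

### 5.3. Sampling and structural equations

The closest earlier arguments construct a random *sequence* from independent uniform variables. Examples are Halton's representation [Hal91] and Kallenberg's proof of Daniell's theorem [Kal02, Lemmas 3.21 and 3.22, Theorem 6.14]. Our existence proof runs that construction on the dependency graph and reads the independencies from it. The use of binary digits as independent bits goes back to Borel and to Steinhaus [Ste23]. The transformation by conditional distribution functions goes back to Lévy and to Rosenblatt [Ros52].

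For finite networks, (3.2) is forward sampling [Hen88], or a structural equation model with uniform errors. Such models are well known to have the Markov property; see Evans [Eva14, Section 2]. Removing a childless node, as in our uniqueness proof, is likewise the usual induction for finite networks. Ibeling and Icard [II19] study structural equations with infinitely many variables. In logic programming, the separation of random choices from their deterministic consequences is due to Poole [Poo93] and Sato [Sat95].

## 6. Conclusion

We have proved the semantics theorem for Bayesian logic programs, under its original hypotheses, with one recursion for existence and one induction for uniqueness. The recursion produces all random variables on the unit interval, and the independence assumption holds because no atom's random number reaches a non-descendant. The consistency of the finite subnetworks, which the original proof had to establish first, becomes a consequence.

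# Appendix

## A. Background From Probability Theory

We use three elementary facts; see [Kal02, Chapters 1 and 3].

**(F1)** Two finite measures of equal total mass that agree on a family of sets closed under finite intersections agree on the $\sigma$-algebra it generates.

**(F2)** Disjoint subfamilies of an independent family of random variables generate independent $\sigma$-algebras.

**(F3)** Let $U$ be uniform on $(0,1)$ and independent of a $\sigma$-algebra $\mathcal G$. If $Z$ is $\mathcal G$-measurable with values in $[0,1]$, then $\Pr(U\le Z\mid\mathcal G)=Z$ almost surely.

The first two follow from the $\pi$-$\lambda$ theorem. The third is Fubini's theorem: for $E\in\mathcal G$,

$$\Pr(E\cap\{U\le Z\})=\int_E\int_0^1\mathbf 1\{u\le Z\}\,du\;d\Pr=\int_E Z\,d\Pr.$$

**Lemma A.1** *(random numbers). For every nonempty countable set $V$ there are independent random variables $(U_A)_{A\in V}$, each uniformly distributed and taking all its values in $(0,1)$.*

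*Proof.* Draw $\omega$ from $[0,1)$ according to Lebesgue measure. Its binary digits are independent fair bits, because prescribing the first $n$ of them selects an interval of length $2^{-n}$. Relabel the digits as $b_{A,k}$, indexed by the countably infinite set $V\times\{1,2,\dots\}$, and put

$$U_A=\sum_{k\ge1}2^{-k}\,b_{A,k}.$$

Each $U_A$ is formed from independent fair bits exactly as $\omega$ is formed from its digits. It therefore has the same distribution as $\omega$, which is uniform. Different atoms use disjoint sets of bits, so the $U_A$ are independent by (F2). Finally, discard the null set on which some $U_A$ equals $0$ or $1$. $\square$
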